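# Truncated Log-Concave Exponential Families on $\mathbb Z^m$: A Worst-Case Threshold at Standard Deviation $m/\log m$

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee, Wibisono and Zampetakis showed that a well-conditioned log-concave exponential family on $\mathbb R^m$, with $k$ polynomial sufficient statistics of bounded degree, can be learned from $\tilde O(k/\epsilon^2)$ samples truncated to a set of constant mass. We determine how far this result extends to integer-valued data. We restrict such a family to $\mathbb Z^m$, assume that the restriction is well-conditioned, and let $\sigma$ be a lower bound on the standard deviation of the continuous density in every direction.

For $\sigma\le cm/\log m$, we construct a family with linear statistics that is not identifiable from a halfspace of mass at least $1/2$. For $\sigma\ge Cm/\log m$, we show that $e^{O(m/\sigma)}\cdot O(k/\epsilon^2)$ samples always suffice, and that the factor $e^{\Omega(m/\sigma)}$ is necessary for some quadratic families. The upper bound rests on a Carbery–Wright inequality for log-concave distributions on the lattice.

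## 1 Introduction

A data set is truncated when observations outside some set $S$ are never recorded. Daskalakis, Gouleakis, Tzamos and Zampetakis [7] gave an efficient estimator for a high-dimensional Gaussian truncated to an arbitrary set of constant mass, given membership access to the set. Lee, Wibisono and Zampetakis [17] extended this to log-concave exponential families with polynomial sufficient statistics. Their key step, Lemma 3.2 of [17], says that truncation reduces the Fisher information by at most a factor independent of the dimension.

That lemma uses the Carbery–Wright inequality [4], which concerns continuous distributions. Accordingly, the examples of [17] include the *continuous* Bernoulli and *continuous* Poisson distributions. Much truncated data, however, consists of counts. This suggests the following question.

> *Does the theorem of [17] remain true when the density is restricted to the integer points?*

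Some spread is clearly needed, since otherwise $S$ could be a single atom. One might expect a large constant standard deviation to be enough. We show that the required standard deviation grows almost linearly with the dimension, and we find its exact order.

### 1.1 Our Results

Let $m$ be the dimension, $k$ the number of parameters, $d$ the degree of the sufficient statistics and $\alpha$ a lower bound on the mass of $S$. Let $\sigma$ be a lower bound on the standard deviation of the continuous density in every direction.

**Informal Theorem** (see Theorems 3.1 and 3.2). *Fix $d\ge2$, $\alpha\le 1/2$, and sufficiently loose constant bounds on the non-truncated Fisher information. Let $m$ be large, $k\le m/4$ and $\epsilon\le1/4$. Over log-concave families restricted to $\mathbb Z^m$, the worst-case number of truncated samples needed for parameter error $\epsilon$ is as follows.*

| Standard deviation | Samples |
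|---|---|
| $\sigma\ge m$ | $\Theta(k/\epsilon^2)$ |
| $Cm/\log m\le\sigma\le m$ | $e^{\Theta(m/\sigma)}\cdot\Theta(k/\epsilon^2)$ |
| $1\le\sigma\le cm/\log m$ | no finite number suffices |

We note three features of the result.

- The last row already holds for statistics proportional to $x$ (so $k=m$), with $S$ a known halfspace. Without truncation, the same family is well-conditioned.
- The first two rows come from an anti-concentration inequality, Theorem 3.4. It holds for the lattice restriction of any log-concave density whose standard deviations exceed a universal constant. It needs no independence or smoothness.
- The upper bound is attained in polynomially many steps, given membership queries, projection onto a bounded parameter set, and a sampler for the non-truncated lattice family. We assume this sampler and do not construct it.

### 1.2 Related Work

**Truncated statistics.** Karatapanis, Kontonis and Tzamos [14] made the running time of [17] polynomial in $1/\alpha$. Lee, Mehrotra and Zampetakis [16] treated unknown truncation sets for continuous log-concave families. For discrete data, Fotakis, Kalavasis and Tzamos [8] and Chauhan and Panageas [5] study Boolean product distributions under structural conditions on $S$. Here $S$ is restricted only by its mass, and the coordinates may be dependent.

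**Discrete anti-concentration.** Polynomial Littlewood–Offord inequalities, such as that of Meka, Nguyen and Vu [20], concern independent coordinates. Log-concave distributions on $\mathbb Z^m$ are studied in [3, 10]. In particular, [10] compares them with their continuous extensions when the variance is large, with dimension-dependent constants. Kannan and Vempala [13] showed that the volume of a polytope with $F$ facets approximates its number of lattice points once it contains a ball of radius of order $m\sqrt{\log F}$. Our construction uses the boundary effect behind conditions of this kind. A comparison of volumes does not by itself give our upper bound, because the zero set of a polynomial has no volume but may contain many lattice points.

**Tools.** The upper bound uses two recent results. One is the Kannan–Lovász–Simonovits (KLS) inequality [1, 2, 22]. The other is the signing lemma from the solution of the Komlós problem by Guo, Fang and Lu [12], in the form given by Karingula and Lovett [15]. Densities of bounded Fisher information, and vector balancing, in symmetric isotropic bodies appear in [21, Theorems 5.3 and 5.4]. Lemmas B.1 and B.2 are variants of those statements for which we claim no novelty. We prove them because we need non-symmetric bodies and a side constraint. The lower bound uses none of these tools.

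## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|f\|_g=(\mathbb E_g f^2)^{1/2}$. Log-concave functions are taken to be upper semicontinuous. The letters $c,C$ denote positive constants that may change from line to line. They are universal, except in statements about polynomials of degree $d$, where they may depend on $d$.

**The model.** Let $h:\mathbb R^m\to[0,\infty)$ and $T:\mathbb R^m\to\mathbb R^k$, and let $\Theta\subset\mathbb R^k$ be compact and convex, of diameter $\Delta$. For $\theta\in\Theta$, the function $h(x)\exp(\theta^\top T(x))$ is normalized in two ways: as a density $g_\theta$ on $\mathbb R^m$, and as a probability mass function $p_\theta$ on $\mathbb Z^m$. We observe independent samples from $p^S_{\theta^*}=p_{\theta^*}(\cdot\mid S)$, where $p_{\theta^*}(S)\ge\alpha$. We assume the following for all $\theta\in\Theta$.

- **A1 (Conditioning).** $\lambda I\preceq\mathrm{Cov}_{p_\theta}[T]\preceq LI$.
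- **A2 (Log-concavity).** The density $g_\theta$ is log-concave.
- **A3 (Polynomial statistics).** The components of $T$ are polynomials of degree at most $d$.
- **A4 (Spread).** $\mathrm{Cov}_{g_\theta}[x]\succeq\sigma^2I$.

The first three are the assumptions of [17], with A1 imposed on the lattice law.

**Known facts.** We use the following results.

**Fact 1** ([4]). For a log-concave density $g$ and a nonzero polynomial $f$ of degree at most $d$, we have $g(|f|\le\delta\|f\|_g)\le C\delta^{1/d}$. The $L^1(g)$, $L^2(g)$ and $L^4(g)$ norms of $f$ agree up to a factor $C$.

**Fact 2** ([9, 11]). A log-concave density $e^{-V}$ on $\mathbb R^m$ satisfies $\mathbb EV\le\min V+m$.

**Fact 3** (KLS, [2, Theorem 1.1]). There is a universal $C_P\ge2$ such that $\mathrm{Var}_\nu\varphi\le C_P\,\mathbb E_\nu|\nabla\varphi|^2$ for every isotropic log-concave $\nu$ and every smooth $\varphi\in L^2(\nu)$.

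**Fact 4** ([15, Lemma 1.4]). Let $Y$ have mean zero and take values in a compact convex set $D$. Let $v_1,\dots,v_r$ be integer vectors with $d_{\rm TV}(Y,Y+6v_i)\le1/3$. Then $\sum_i\pm v_i\in D$ for some choice of signs.

This is stated in [15] for finitely supported $Y$. The version above follows by rounding $Y$ to a grid of mesh $1/N$ and letting $N\to\infty$, since this rounding commutes with integer shifts.

**Fact 5** ([19]). Two densities $\varphi_0,\varphi_1$ with finite second moments have a coupling $(Y_0,Y_1)$ with the following property. For each $s\in[0,1]$, the vector $Y_s=(1-s)Y_0+sY_1$ has a density $\varphi_s$, and almost surely $\varphi_s(Y_s)\le\varphi_0(Y_0)^{1-s}\varphi_1(Y_1)^s$.

This is the Jacobian equation for the optimal transport map, combined with concavity of $\log\det$.

## 3 Sample Complexity on the Lattice

**Theorem 3.1 (Lower bound).** *There is a universal $c>0$ such that the following holds. Let $m\ge4$, $\sigma\ge1$, $0<\alpha\le1/2$ and $1\le k\le m/4$. There are a halfspace $S$ and two families, each with $\Theta$ a unit ball, that satisfy A1–A4 with $\lambda=c$ and $L=1/c$, and have $p_\theta(S)\ge\alpha$ on $\Theta$. For $0<\epsilon\le1/4$, any estimator that has error at most $\epsilon$ with probability $0.99$ for every $\theta^*\in\Theta$ needs at least*

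1. *$c\,e^{cm/\sigma}/(\alpha\epsilon)^2$ samples in the first family, where $T(x)$ is a multiple of $x$;*
2. *$c\,k\,e^{cm/\sigma}/(\alpha\epsilon)^2$ samples in the second family, which has $k$ quadratic statistics.*

*This holds even if $S$ is known. If $\sigma\le c\,e^{cm/\sigma}/\alpha$, then each family contains two parameters at distance $2$ with the same truncated law.*

**Theorem 3.2 (Upper bound).** *For each $d\ge1$ there is a constant $C$ such that the following holds with $\Gamma=C(e^{m/\sigma}/\alpha)^C$. Assume A1–A4 with known constants, $\sigma\ge\Gamma$, and $0<\epsilon\le\lambda^{-1/2}$. Then Algorithm 1 uses*
$$n=\left\lceil\Gamma\,\frac{kL}{\lambda^2\epsilon^2}\right\rceil$$
*truncated samples and has error at most $\epsilon$ with probability at least $0.99$. It uses $\mathrm{poly}(k,\Gamma,L,1/\lambda,\Delta,1/\epsilon)$ membership queries, projections onto $\Theta$, and draws from $p_\theta$ at parameters of its choice.*

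To obtain the Informal Theorem, fix $d$ and $\alpha$ and let $m$ be large. If $\sigma\ge C'm/\log m$ with $C'$ large, then $\Gamma=O(\sqrt m)$, so Theorem 3.2 applies. If $\sigma\le c'm/\log m$ with $c'$ small, then $e^{cm/\sigma}\ge m^2$, so the last sentence of Theorem 3.1 applies.

### 3.1 A Family Whose Lattice Points Concentrate on a Thin Slab

Let $q=\lceil C_0\sigma\rceil$ for a large constant $C_0$. Write $x=(t,y,w)\in\mathbb R\times\mathbb R^r\times\mathbb R^{m-1-r}$, where $r\le m/2$. For an integer $s\in[0,q]$ and a number $H\ge q$, define
$$P=\{0\le t\le q,\quad 0\le y_i\le q,\quad |w_j|\le q,\quad t-s\le Hy_i\ \text{ for all } i,j\},$$
$$h(x)=\mathbf 1_P(x)\exp\Big(-\frac{t^2+|w|^2}{2q^2}\Big),\qquad T^+(x)=\Big(\frac xq,\frac{tw}{q^2}\Big),\qquad S=\{t\le s\}.$$

For large $H$, the constraints $t-s\le Hy_i$ remove almost no volume from the box. On the lattice, however, they forbid $y_i=0$ whenever $t>s$. Each slice with $t\le s$ therefore has $(1+1/q)^r\approx e^{r/q}$ times as many points as each later slice.

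**Lemma 3.3.** *One can choose $C_0$, $r$, $s$ and $H$ so that the family $(h,T^+)$ on the unit ball satisfies A1–A4 with universal $\lambda,L$. Moreover, for all $\theta$ in the ball and all vectors $u$,*
$$p_\theta(S)\ge\alpha,\qquad s/q\le C\alpha e^{-cm/\sigma},\qquad \mathbb E_{p_\theta}[(u^\top w)^2\mid t]\le5q^2|u|^2.$$

The proof is in Appendix A.

*Proof of Theorem 3.1.* The first family keeps the statistics $x/q$. The second keeps $tw_j/q^2$ for $j\le k$, which is possible because $m-1-r\ge m/4$. Both inherit A1–A4 and the mass bound. In the first family we vary only the coefficient of $t/q$, set the other parameters to zero, and read $k=1$ below.

If $\sigma\le c\,e^{cm/\sigma}/\alpha$ with $c$ small enough, Lemma 3.3 gives $s<1$, so $s=0$. The statistics being varied then vanish on $S\cap P$. Their coefficients do not affect the truncated law, which proves the last assertion.

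In general, $t\le s$ on $S$. By Lemma 3.3, the truncated covariance of the statistics being varied is at most $5(s/q)^2I$. This matrix is the Hessian of the truncated log-partition function, so
$$\mathrm{KL}(p^S_\theta\,\|\,p^S_{\tilde\theta})\le\tfrac52(s/q)^2|\theta-\tilde\theta|^2.$$
The ball of radius $4\epsilon$ in $\mathbb R^k$ contains $2^k$ points at pairwise distances greater than $2\epsilon$, and an accurate estimator distinguishes among them. Fano's inequality with error probability $0.01$ gives $160\,n(s/q)^2\epsilon^2\ge k/2$. The bound on $s/q$ completes the proof. ∎

### 3.2 Anti-Concentration of Polynomials on the Lattice

The next theorem shows that a factor of the form $e^{O(m/\sigma)}$ is the most that the lattice can contribute, for polynomials of any fixed degree.

**Theorem 3.4.** *Let $g$ be a log-concave density on $\mathbb R^m$ with covariance at least $\sigma^2I$, where $\sigma$ exceeds a universal constant. Let $p$ be its normalized restriction to $\mathbb Z^m$. For every nonzero polynomial $f$ of degree at most $d$, with $d\ge1$, and every $\delta\ge0$,*
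$$p\big(|f|\le\delta\|f\|_p\big)\le Ce^{Cm/\sigma}\Big(\delta+\frac1\sigma\Big)^{1/(12d^2)},$$
*where $C$ depends only on $d$.*

The proof occupies Appendices B and C. It begins by showing that, after a regularization, $g$ changes little under a unit step in all but a few coordinates. Call these coordinates light. There are then two cases.

If $f$ varies appreciably in the light coordinates, we find a lattice direction along which $f$ changes and $g$ barely does. Counting along lattice lines reduces the problem to a derivative of $f$, which has lower degree.

Otherwise, we make the light coordinates continuous with almost no effect on $f$. Few discrete coordinates remain, and we handle them by transporting mass between slices.

### 3.3 Projected Stochastic Gradient Descent

Theorem 3.4 gives the lattice counterpart of [17, Lemma 3.2].

**Corollary 3.5.** *Assume A1–A4. There is $\Gamma_1=C(e^{m/\sigma}/\alpha)^C\ge1$ such that, if $\sigma\ge\Gamma_1$ and $\kappa=\sqrt\lambda/\Gamma_1$, then*
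$$p^S_{\theta^*}\big(|u^\top T-b|\ge\kappa|u|\big)\ge\tfrac12\qquad\text{for all }u\in\mathbb R^k,\ b\in\mathbb R.$$
*In particular, $\mathrm{Cov}_{p^S_{\theta^*}}[T]\succeq\frac12\kappa^2I$.*

*Proof.* Let $u\ne0$. By A1, $\|u^\top T-b\|_{p_{\theta^*}}\ge\sqrt\lambda|u|$. Apply Theorem 3.4 with $\delta=1/\Gamma_1$, where $\Gamma_1$ is large enough that the bound is at most $\alpha/2$. ∎

The algorithm is the projected stochastic gradient method of [7, 17], with a cap on rejection sampling. The idea of using the non-truncated likelihood to avoid parameters that give $S$ little mass comes from [14].

**Algorithm 1.** Let $\bar T$ be the average of $T$ over the samples, and take any $\theta_1\in\Theta$. For $i=1,\dots,N$:

1. Draw from $p_{\theta_i}$ at most $B$ times, and let $z_i$ be the first draw in $S$. If there is none, let $z_i$ be one further draw.
2. Set $v_i=T(z_i)-\bar T$ and $\theta_{i+1}=\Pi_\Theta(\theta_i-\zeta v_i)$.

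Return $\hat\theta=\frac1N\sum_{i\le N}\theta_i$.

Appendix D specifies $B$, $N$ and $\zeta$ and proves Theorem 3.2.

## 4 Discussion

For fixed degree, mass and conditioning, the dimension-free sample bound of [17] holds for all lattice families exactly when $\sigma=\Omega(m)$. The worst-case sample complexity stays polynomial down to $\sigma$ of order $m/\log m$, and below that order it is infinite. Particular families may of course behave much better.

Three questions remain open. We have not matched the constants in the exponents, and we do not expect $1/(12d^2)$ to be optimal. Assumption A4 concerns the continuous covariance. In our examples the lattice covariance has the same order, but we have not proved the upper bound from the lattice covariance alone. Finally, we have not determined whether the sampler can be implemented in polynomial time throughout the range $\sigma\ge Cm/\log m$.

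## References

[1] K. Balasubramanian, S. Kasiviswanathan. A dimension-free bound on the Poincaré constant of isotropic log-concave measures. arXiv:2610.07728.

[2] P. Bizeul, B. Klartag, J. Lehec. Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474.

[3] S. Brazitikos, M. Pafis. Discrete log-concavity and threshold phenomena for atomic measures. arXiv:2601.15444.

[4] A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 2001.

[5] R. Chauhan, I. Panageas. Efficient learning of truncated Boolean product distributions: influence to the rescue. arXiv:2607.22889.

[6] T. Courtade, M. Fathi, A. Pananjady. Existence of Stein kernels under a spectral gap, and discrepancy bounds. *Ann. Inst. H. Poincaré Probab. Statist.*, 2019.

[7] C. Daskalakis, T. Gouleakis, C. Tzamos, M. Zampetakis. Efficient statistics, in high dimensions, from truncated samples. *FOCS*, 2018.

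[8] D. Fotakis, A. Kalavasis, C. Tzamos. Efficient parameter estimation of truncated Boolean product distributions. *COLT*, 2020.

[9] M. Fradelizi. Sections of convex bodies through their centroid. *Arch. Math.*, 1997.

[10] M. Fradelizi, L. Gavalakis, M. Rapaport. On the monotonicity of discrete entropy for log-concave random vectors on $\mathbb Z^d$. Preprint, 2024.

[11] M. Fradelizi, M. Madiman, L. Wang. Optimal concentration of information content for log-concave densities. *High Dimensional Probability VII*, 2016.

[12] S. Guo, E. X. Fang, J. Lu. Vector balancing via directional total variation. arXiv:2609.11189.

[13] R. Kannan, S. Vempala. Sampling lattice points. *STOC*, 1997.

[14] K. Karatapanis, V. Kontonis, C. Tzamos. Oracle efficient truncated statistics. *ICLR*, 2025.

[15] S. R. Karingula, S. Lovett. An elementary proof of the Komlós conjecture. arXiv:2609.20979.

[16] J. H. Lee, A. Mehrotra, M. Zampetakis. Efficient statistics with unknown truncation, polynomial time algorithms, beyond Gaussians. *FOCS*, 2024.

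[17] J. H. Lee, A. Wibisono, M. Zampetakis. Learning exponential families from truncated samples. *NeurIPS*, 2023.

[18] L. Lovász, J. Spencer, K. Vesztergombi. Discrepancy of set-systems and matrices. *European J. Combin.*, 1986.

[19] R. McCann. A convexity principle for interacting gases. *Adv. Math.*, 1997.

[20] R. Meka, O. Nguyen, V. Vu. Anti-concentration for polynomials of independent random variables. *Theory of Computing*, 2016.

[21] *A quantitative reverse Hargé inequality and applications in convex geometry.* arXiv:2612.43060.

[22] Z. Song, X. Zhang. An $O(1)$ bound for the KLS constant. arXiv:2610.01447v2.

## A Proofs and Calculations Regarding the Construction

We prove Lemma 3.3. Here $\asymp$ denotes equality up to universal factors.

**Choice of $r$ and $s$.** Put $B_0=C_1\alpha q$, where $C_1$ is a large constant. Let $r$ be the least nonnegative integer with $(1+1/q)^r\ge B_0$, or $\lfloor m/2\rfloor$ if that is smaller. Set
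$$\beta=(1+1/q)^r,\qquad s=\min\{q,\ \lceil B_0/\beta\rceil-1\}.$$
We choose $C_0$ after $C_1$, large enough that $r\le1+2q\log(C_1q)\le q^2$.

If $\beta\ge B_0$, then $s=0$. Otherwise $r=\lfloor m/2\rfloor$, so $\beta\ge e^{cm/\sigma}$, and $s<B_0/\beta$. In both cases $s/q\le C_1\alpha e^{-cm/\sigma}$.

**Log-concavity.** Write $\theta=(\theta_t,\theta_y,\theta_w,\theta')$ with $|\theta|\le1$. Since $|t\,\theta'^\top w|\le(t^2+|w|^2)/2$, the quadratic part of the exponent is negative semidefinite. This gives A2, and A3 is clear.

**The law given $t$.** Put $\xi=\theta_w+\theta't/q$, so that $|\xi|\le2$. Given $t$, the other coordinates are independent. Each $y_i$ ranges over $\{0,\dots,q\}$ if $t\le s$, and over $\{1,\dots,q\}$ if $t>s$. Each $w_j$ ranges over $\{-q,\dots,q\}$. All of these laws are within a universal factor of uniform, so their variances are $\asymp q^2$.

The variable $w_j/q$ is an exponential tilt, by $\xi_j$, of a symmetric variable in $[-1,1]$. Its mean is therefore at most $|\xi_j|$ in absolute value. Hence $|\mathbb E[w\mid t]|\le2q$ and $\mathbb E[(u^\top w)^2\mid t]\le5q^2|u|^2$.

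Deleting the atom at $0$, of mass $O(1/q)$, moves the mean of $y_i$ by $O(1)$. So the possible values of $\mathbb E[y\mid t]$ are within distance $O(\sqrt r)=O(q)$ of each other.

**The law of $t$.** By Jensen's inequality and Hoeffding's lemma, the sum of the weights over $w$ is between $1$ and $e^{|\xi|^2/2}$ times its value at $\xi=0$. The sums over $y$ for $t\le s$ and for $t>s$ have ratio
$$\prod_{i\le r}\Big(1+\frac1{\sum_{y=1}^q e^{\theta_{y,i}y/q}}\Big)=\beta\exp\big(O(\|\theta_y\|_1/q)\big)\asymp\beta,$$
because $\|\theta_y\|_1\le\sqrt r\le q$. The remaining factor in $t$ is $\asymp1$. Thus, with constants that do not depend on $C_1$,
$$p_\theta(t=j)\asymp\frac{\beta^{\mathbf 1\{j\le s\}}}{(s+1)\beta+q-s},\qquad 0\le j\le q.$$

If $s=q$, then $S$ has mass $1$. Otherwise $(s+1)\beta\ge B_0$, and the odds of $S$ are at least $cC_1\alpha$. Fix $C_1$ so that this is at least $2\alpha$. Then $p_\theta(S)\ge\alpha$, since $\alpha\le1/2$.

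Also $\beta\le\max(1,2B_0)$, so $(s+1)\beta\le B_0+\beta=O(q)$. Every value of $t$ therefore has probability at least $c/q$, and $\mathrm{Var}(t/q)\asymp1$.

**Assumption A1.** Let $u=(u_t,u_y,u_w,u')$ and $\rho^2=|u_y|^2+|u_w|^2+|u'|^2$. The estimates above give
$$\mathbb E\,\mathrm{Var}(u^\top T^+\mid t)\asymp|u_y|^2+\mathbb E|u_w+u't/q|^2\asymp\rho^2,$$
$$\mathbb E[u^\top T^+\mid t]=\text{const}+u_tt/q+O(\rho).$$
By the law of total variance,
$$c\rho^2+(c|u_t|-C\rho)_+^2\le\mathrm{Var}(u^\top T^+)\le C|u|^2.$$
The left side is at least $c'|u|^2$, which proves A1.

**Assumption A4.** Repeat the calculation with integrals in place of sums, omitting the constraints $t-s\le Hy_i$. Now $y$ is independent of $(t,w)$, and the density of $t$ is $\asymp1/q$. We obtain $\mathrm{Cov}[x]\succeq cq^2I$.

The omitted constraints remove a part of the box whose volume tends to $0$ as $H\to\infty$. The densities are bounded on the box uniformly in $\theta$, so the covariances converge uniformly. For large $H$ we get $\mathrm{Cov}_{g_\theta}[x]\succeq\frac c2q^2I$. This is at least $\sigma^2I$ when $C_0$ is large. ∎

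## B Proofs Relating Lattice and Continuous Quantities

In Appendices B and C, $A\lesssim A'$ means $A\le Ce^{Cm/\sigma}A'$, with $C$ depending only on $d$.

### B.1 Dilations

Let $g=e^{-V}$ be a log-concave density on $\mathbb R^m$ with covariance at least $\sigma^2I$. Let $K=\{V\le\min V+2m\}$, a compact convex set, and let $\nu$ be $g$ conditioned on $K$. By Fact 2, $g(K)\ge1/2$. Fact 1 with $d=1$ then gives $\mathrm{Cov}(\nu)\succeq c\sigma^2I$.

Move the origin to the mean of $\nu$. The lattice becomes a translate $\Lambda$ of $\mathbb Z^m$. For a unit vector $v$,
$$\max_{x\in K}v^\top x\ge\tfrac12\mathbb E_\nu|v^\top x|\ge c\sigma,$$
so $K$ contains the ball of radius $c\sigma$ about the origin.

For $\eta>0$, define the dilated density $g_\eta(x)=(1+\eta)^{-m}g(x/(1+\eta))$. If $u\in\eta K$, then $V(u/\eta)\le V(x)+2m$ for every $x$. Convexity gives
$$g(x)\le e^{3m\eta}g_\eta(x+u),\tag{1}$$
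$$g(x)\le e^{2m\eta}g((1-\eta)x+u)\qquad(\eta<1).\tag{2}$$
Taking $\eta=r/(c\sigma)$ in (1) shows that, for all $r\ge0$,
$$\int\sup_{|u|\le r}g(x+u)\,dx\le e^{C_2mr/\sigma},\tag{3}$$
where $C_2$ is universal.

### B.2 Rounding

**Lemma B.1.** *There is a mean-zero random vector $Y\in K$ with $d_{\rm TV}(Y,Y+v)\le C|v|/\sigma$ for all $v$.*

*Proof.* After a linear change of variables, it suffices to prove the bound $C|v|$ for isotropic $\nu$. Let $X\sim\nu$. We use the Stein kernel construction of [6].

By Fact 3, the functional $\nabla\varphi\mapsto\mathbb E[(a^\top X)\varphi(X)]$ has norm at most $\sqrt{C_P}|a|$ on smooth gradients in $L^2(\nu;\mathbb R^m)$. Its Riesz representative is linear in $a$. So there is a matrix field $A$ with
$$\mathbb E\langle A(X)a,\nabla\varphi(X)\rangle=\mathbb E[(a^\top X)\varphi(X)],\qquad\mathbb E|A(X)a|^2\le C_P|a|^2.$$
Linear test functions give $\mathbb EA(X)=I$.

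Let $X_1,X_2,\dots$ be independent copies of $X$. Put $\rho=(1-1/C_P)^{1/4}$ and $c_j=(1-\rho)\rho^{j-1}$, and let $Y=\sum_jc_jX_j\in K$. Define
$$r_0=v,\qquad r_j=(I-A(X_j)/C_P)\,r_{j-1}.$$
Expanding the square gives $\mathbb E|r_j|^2\le(1-1/C_P)\mathbb E|r_{j-1}|^2$, so $\mathbb E|r_j|^2\le\rho^{4j}|v|^2$.

Let $\varphi$ be smooth and bounded. Apply the identity in the variable $X_j$, with the others fixed:
$$\big|\mathbb E\langle r_{j-1}-r_j,\nabla\varphi(Y)\rangle\big|=\frac{\big|\mathbb E[(r_{j-1}^\top X_j)\varphi(Y)]\big|}{C_Pc_j}\le\frac{\rho^{j-1}|v|\,\|\varphi\|_\infty}{C_P(1-\rho)}.$$
Summing over $j$ gives $|\mathbb E\,\partial_v\varphi(Y)|\le C|v|\|\varphi\|_\infty$. Apply this to $\varphi(\cdot+sv)$ and integrate over $s\in[0,1]$. ∎

From now on, $\eta=C_3/\sigma$ for a sufficiently large universal $C_3$. We assume that $\sigma$ is large enough that $\eta\le1/2$.

**Lemma B.2.** *Let $J\subseteq[m]$, and let $Q$ be a positive semidefinite quadratic form with $\sum_{i\in J}Q(e_i)\le2$. There is a random vector $U\in\mathbb R^J$, uniform modulo $\mathbb Z^J$, that always satisfies $U\in\eta K$ and $Q(U)\le C$.*

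*Proof.* Let $s=30$ and
$$D_0=\{u\in\mathbb R^J:\ Q(u)\le100s^2,\ |u|^2\le100s^2m\}.$$
By Markov's inequality, $D_0$ has mass at least $0.97$ under $N(0,s^2I_J)$. Let $Y'$ be this Gaussian conditioned on $D_0$, independent of $Y$. It has mean zero, and for $i\in J$,
$$d_{\rm TV}(Y',Y'+6e_i)\le0.06+3/s\le1/6.$$
By Lemma B.1, the bound $1/6$ also holds for $\eta Y$.

Apply Fact 4 to $(\eta Y,Y')$ and the vectors $(e_i,e_i)$, with $i$ ranging over any subset $J'\subseteq J$. It follows that the compact convex set $D=\eta K\cap D_0$ contains a signed indicator vector of every such $J'$, including the zero vector.

We now round one binary digit at a time, as in [18]. Let $x\in2^{-j}\mathbb Z^J$. Subtract $2^{-j}$ times the signed indicator of the coordinates in which $2^jx$ is odd. The result lies in $2^{-j+1}\mathbb Z^J$. Repeating this shows that $x\in\mathbb Z^J+\sum_{i=1}^j2^{-i}D\subseteq\mathbb Z^J+D$.

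The set $\mathbb Z^J+D$ is closed, so it equals $\mathbb R^J$. Thus $D$ contains a Borel fundamental domain for $\mathbb Z^J$. Take $U$ uniform on that domain. ∎

When $J=[m]$, every nonzero integer multiple $jU$ is also uniform modulo $\mathbb Z^m$. So for $\varphi\ge0$,
$$\mathbb E\sum_{z\in\Lambda}\varphi(z+jU)=\int\varphi.\tag{4}$$

### B.3 Sums and Integrals

**Lemma B.3.** *We have $1\lesssim\sum_{z\in\Lambda}g(z)\lesssim1$. For every polynomial $f$ of degree at most $2d$,*
$$\sum_{z\in\Lambda}g(z)|f(z)|\lesssim\|f\|_g.$$

*Proof.* Take $U$ from Lemma B.2 with $J=[m]$ and $Q=0$. By (2), $g(z)\ge e^{-2m\eta}g((z-U)/(1-\eta))$. By (4), $\sum_zg(z)\ge e^{-2m\eta}(1-\eta)^m\gtrsim1$.

Let $f\neq0$ and $\eta'=(2d+1)\eta$. Finite differences of $f$ of order $2d+1$ vanish, so
$$|f(z)|\le C\sum_{j=1}^{2d+1}|f(z+jU)|.$$
Each $jU$ lies in $\eta'K$. By (1) and (4), $\sum_zg(z)|f(z)|\lesssim\|f\|_{g_{\eta'}}$.

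By Chebyshev's inequality and (1) with $u=0$, the set $\{|f|\le2\|f\|_g\}$ has $g_{\eta'}$-mass at least $\frac34e^{-3m\eta'}$. Fact 1 therefore gives $\|f\|_{g_{\eta'}}\lesssim\|f\|_g$. The case $f=1$ is the upper bound on $\sum_zg(z)$. ∎

### B.4 Few Discrete Coordinates

**Lemma B.4.** *Let $\rho$ be a positive log-concave density on $\mathbb R^N\times\mathbb R^{m-N}$ with covariance at least $\sigma^2I$, where $\sigma\ge1$ and $N\le\sigma^{1/6}$. Let $\Lambda'$ be a translate of $\mathbb Z^N$. For every nonzero polynomial $f$ of degree at most $d$ and every $\delta\ge0$,*
$$\sum_{t\in\Lambda'}\int\rho(t,y)\mathbf 1\{|f(t,y)|\le\delta\|f\|_\rho\}\,dy\le C(\delta+\sigma^{-1/4})^{1/d}.$$

*Proof.* The case $N=0$ is Fact 1, so let $N\ge1$. Normalize $\|f\|_\rho=1$. Let $\pi$ be the marginal density of $t$, which is log-concave. Put $R=(d+1)\lceil\sqrt\sigma\rceil$ and $\delta'=\sigma^{-1/4}$.

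Fix $t\in\Lambda'$ and $u\in[0,1)^N$. For $s\in[0,1]$, write $\rho_s=\rho(t+sRu,\cdot)$ and $\pi_s=\pi(t+sRu)$. Couple $\rho_0/\pi_0$ and $\rho_1/\pi_1$ by Fact 5. Since $\rho$ is log-concave, $Y_s$ has density at most
$$\frac{\rho_s}{\pi_0^{1-s}\pi_1^s}\le\frac{\rho_s}{\min(\pi_0,\pi_1)}.$$
When $N=m$, the slices are single points and this is just log-concavity of $\pi$.

The function $F(s)=f(t+sRu,Y_s)$ is a random polynomial of degree at most $d$. Interpolation at the points $j/(d+1)$ gives
$$|F(1/R)-F(0)|\le\frac CR\sum_{j=1}^{d+1}\Big|F\Big(\frac j{d+1}\Big)\Big|.$$
By Markov's inequality,
$$\Pr(|F(0)|\le\delta)\le\Pr(|F(1/R)|\le\delta+\delta')+\frac C{R\delta'}\sum_{j=1}^{d+1}\mathbb E\Big|F\Big(\frac j{d+1}\Big)\Big|.$$
Multiply by $\min(\pi_0,\pi_1)=\pi_0-(\pi_0-\pi_1)_+$ and use the density bound:
$$\begin{aligned}\int(\rho\mathbf 1_{|f|\le\delta})(t,y)\,dy\le{}&(\pi_0-\pi_1)_++\int(\rho\mathbf 1_{|f|\le\delta+\delta'})(t+u,y)\,dy\\&+\frac C{R\delta'}\sum_{j=1}^{d+1}\int(\rho|f|)\big(t+j\lceil\sqrt\sigma\rceil u,y\big)\,dy.\end{aligned}$$

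Now sum over $t$ and integrate over $u$. Every multiple of $u$ here is a nonzero integer multiple, so the sums become integrals as in (4). The second term contributes at most $C(\delta+\delta')^{1/d}$ by Fact 1. The third contributes at most $C/(R\delta')\le C\sigma^{-1/4}$.

For the first term, let $\pi^*(x)=\sup_{|v|\le R\sqrt N}\pi(x+v)$. Then $(\pi_0-\pi_1)_+\le(\pi^*-\pi)(t+Ru)$. By (3) in dimension $N$, this term contributes at most
$$\exp(C_2N^{3/2}R/\sigma)-1\le C\sigma^{-1/4}.\qquad∎$$

## C Proof of Theorem 3.4

Write $G(A)=\sum_{z\in\Lambda\cap A}g(z)$. By Lemma B.3 and Fact 1, we have $p\lesssim G$ and $\|f\|_p^2\lesssim\|f^2\|_g\lesssim\|f\|_g^2$. It therefore suffices to prove, for every translate $\Lambda$ of $\mathbb Z^m$, that
$$G\big(|f|\le\delta\|f\|_g\big)\lesssim(\delta+1/\sigma)^{1/(12d^2)}.\tag{5}$$

### C.1 Reduction to a Lipschitz Potential

Put $a=1+2C_2m/\sigma$ and $\hat g(x)=\sup_yg(y)e^{-a|x-y|}$. This function is log-concave, it dominates $g$, and its logarithm is $a$-Lipschitz. Moreover,
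$$\hat g(x)\le\int_0^\infty ae^{-ar}\sup_{|u|\le r}g(x+u)\,dr,$$
so (3) gives $\int\hat g\le2$.

The density $g'=\hat g/\int\hat g$ is thus at least $g/2$. Its covariance is at least $\sigma^2I/2$, and $\|f\|_g\le\sqrt2\|f\|_{g'}$. Hence (5) for $g'$ implies (5) for $g$.

We may therefore assume that $V$ is $a$-Lipschitz, with $1\le a\lesssim1$. We apply Appendix B to this density and write $\|\cdot\|=\|\cdot\|_g$. Put
$$M=\mathbb E_g[\nabla V\nabla V^\top],\qquad|v|_M=(v^\top Mv)^{1/2}.$$
Then $\operatorname{tr}M\le a^2$ and $\int|\partial_vg|\le|v|_M$.

### C.2 Estimates Along Lines

**Lemma C.1.** *For $f$ of degree at most $d$ and any vector $v$, we have $\|\partial_vf\|\le C|v|_M\|f\|$.*

*Proof.* Let $|v|=1$. Let $\rho$ be the conditional density on a line parallel to $v$, and let $s$ be its standard deviation.

A standardized log-concave density on $\mathbb R$ is bounded and has exponential tails, with universal constants. Under such a density, the $L^2$ norm of a polynomial of degree at most $d$ is equivalent to its largest coefficient. Hence $\mathbb E_\rho|\partial_vf|\le(C/s)\|f\|_\rho$.

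Chebyshev's inequality gives $1/s\le C\max\rho$. Also,
$$\max\rho\le\int|\rho'|\le\|\partial_vV\|_\rho.$$
Averaging over lines and using Cauchy–Schwarz, we get $\mathbb E_g|\partial_vf|\le C|v|_M\|f\|$. Fact 1 converts this to the $L^2$ bound. ∎

**Lemma C.2.** *For $f$ of degree at most $d$, a nonzero $W\in\{0,\pm1\}^m$, and $\delta>0$,*
$$G\big(|f|\le\delta,\ |\partial_Wf|>3\delta\big)\lesssim|W|_M.$$

*Proof.* Partition $\Lambda$ into lines $z+\mathbb ZW$. On one line, put $F(s)=f(z+sW)$. The set $\{s\in\mathbb R:|F|\le\delta,\ |F'|>3\delta\}$ has $O(d)$ components. On each of them $F'$ has constant sign, so each has length at most $2/3$. The set therefore contains $O(d)$ integers.

Take $U$ from Lemma B.2 with $J=[m]$ and $Q=0$. By (1), the contribution of the line is at most
$$C\sup_sg(z+sW)\lesssim\sup_sg_\eta(z+U+sW)\le\int_{\mathbb R}|\partial_Wg_\eta(z+U+sW)|\,ds.$$
Summing the last expression over the lines gives
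$$\int_0^1\sum_{z\in\Lambda}|\partial_Wg_\eta(z+U+sW)|\,ds.$$
By (4), its expectation is $\int|\partial_Wg_\eta|\le\int|\partial_Wg|\le|W|_M$. ∎

### C.3 Induction on the Degree

Let $\tau=(\delta+1/\sigma)^{1/(12d^2)}$. Since $G(\mathbb R^m)\lesssim1$, we may assume $\tau\le1/6$. Put
$$\gamma=\tau^{2d},\qquad\delta_j=\tau^{1+(2d+2)j}.$$
We prove, by induction on $j=0,\dots,d$, that every nonzero $f$ of degree at most $j$ satisfies
$$G\big(|f|\le\delta_j\|f\|\big)\lesssim\tau.\tag{6}$$
Since $\delta\le\tau^{12d^2}\le\delta_d$, the case $j=d$ gives (5).

For $j=0$ the set in (6) is empty. Let $j\ge1$ and $\|f\|=1$. Define the light coordinates by
$$J=\{i:M_{ii}\le a^2\tau^2\}.$$
Because $\operatorname{tr}M\le a^2$, the number $N$ of other coordinates satisfies $N\le\tau^{-2}\le\sigma^{1/6}$.

**Case 1: $\sum_{i\in J}\|\partial_if\|^2>\gamma^2$.** Partition $J$ greedily into blocks on which $\sum M_{ii}\le2a^2\tau^2$, with this sum at least $a^2\tau^2$ on all blocks but one. There are at most $2\tau^{-2}$ blocks. So on some block, $\sum\|\partial_if\|^2\ge\gamma^2\tau^2/2$.

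Let $W$ have independent uniform signs on that block and vanish elsewhere. Then
$$\mathbb E\|\partial_Wf\|^2\ge\gamma^2\tau^2/2,\qquad\mathbb E\|\partial_Wf\|^4\le3\big(\mathbb E\|\partial_Wf\|^2\big)^2,\qquad\mathbb E|W|_M^2\le2a^2\tau^2.$$
By the Paley–Zygmund inequality, $\|\partial_Wf\|\ge\gamma\tau/2$ with probability at least $1/12$. By Markov's inequality, $|W|_M^2>50a^2\tau^2$ with probability at most $1/25$. We can therefore fix $W$ with $\|\partial_Wf\|\ge\gamma\tau/2$ and $|W|_M\lesssim\tau$.

Since $\tau\le1/6$, we have $3\delta_j=3\gamma\tau^2\delta_{j-1}\le\delta_{j-1}\|\partial_Wf\|$. Lemma C.2 and the induction hypothesis give
$$G(|f|\le\delta_j)\lesssim|W|_M+G\big(|\partial_Wf|\le\delta_{j-1}\|\partial_Wf\|\big)\lesssim\tau.$$

**Case 2: $\sum_{i\in J}\|\partial_if\|^2\le\gamma^2$.** Apply Lemma B.2 to $J$ and the quadratic form
$$Q(u)=\frac{\|\partial_uf\|^2}{\gamma^2}+\frac{|u|_M^2}{a^2}.$$
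Every value $u$ of the resulting $U$ satisfies $\|\partial_uf\|\lesssim\gamma$ and $|u|_M\lesssim1$. By Taylor's formula and repeated use of Lemma C.1,
$$\|f(\cdot+u)-f\|\le\sum_{i=1}^d\frac{\|\partial_u^if\|}{i!}\lesssim\gamma.$$
Lemma B.3 and Markov's inequality now give
$$G\big(|f(\cdot+u)-f|>\tau^d\big)\lesssim\gamma/\tau^d\le\tau.$$

Note that $\delta_j\le\tau^d$. Using (1) and averaging over $U$, we obtain
$$G(|f|\le\delta_j)\lesssim\tau+\mathbb E\sum_{z\in\Lambda}g_\eta(z+U)\mathbf 1\{|f(z+U)|\le2\tau^d\}.$$
Write $x=(t,y)$, where $y$ consists of the light coordinates. Since $U$ is uniform modulo $\mathbb Z^J$, the last expectation equals
$$\sum_t\int g_\eta(t,y)\mathbf 1\{|f(t,y)|\le2\tau^d\}\,dy,$$
where $t$ ranges over a translate of $\mathbb Z^N$.

The density $g_\eta$ is positive and log-concave, with covariance at least $\sigma^2I$. By (1) with $u=0$, we have $\|f\|_{g_\eta}\gtrsim1$. Lemma B.4 shows that the last display is $\lesssim(\tau^d+\sigma^{-1/4})^{1/d}$. This is at most $2\tau$, because $\sigma^{-1/4}\le\tau^{3d^2}$.

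This proves (6). The induction has $d$ steps, so the implied constants depend only on $d$. ∎

## D Proofs for the Algorithm

We prove Theorem 3.2. Take $\Gamma\ge\Gamma_1$, and let $\kappa$ be as in Corollary 3.5. Put
$$\epsilon_0=\epsilon/1200,\qquad b=\kappa^2\epsilon_0/8,\qquad\mu=\mathbb E_{p^S_{\theta^*}}T.$$

**Growth of the objective.** The excess truncated negative log-likelihood at $\theta^*+u$ is
$$D(u)=\log\mathbb E_{p^S_{\theta^*}}e^{u^\top(T-\mu)}.$$
It is convex and nonnegative, and $D(0)=0$.

We have $e^x-1-x\ge r^2/3$ whenever $0\le r\le1$ and $|x|\ge r$. Since $\kappa\epsilon_0\le1$, Corollary 3.5 shows that, for $|u|=\epsilon_0$,
$$D(u)\ge\log(1+\kappa^2\epsilon_0^2/6)\ge b\epsilon_0.$$
By convexity,
$$D(u)\ge b(|u|-\epsilon_0)\qquad\text{for all }u.\tag{7}$$

**The empirical mean.** By A1 and the bound $p^S_{\theta^*}\le p_{\theta^*}/\alpha$, we have $\mathbb E|\bar T-\mu|^2\le kL/(\alpha n)$. So $|\bar T-\mu|\le b/2$ with probability at least $0.995$, provided that
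$$n\ge\frac{800kL}{\alpha b^2}=\frac{C\,\Gamma_1^4}{\alpha}\cdot\frac{kL}{\lambda^2\epsilon^2}.$$
This holds when the constant in $\Gamma$ is large enough. We condition on this event.

**The expected step.** Let $\theta_i=\theta=\theta^*+u$. The law of $z_i$ is $(1-r)p^S_\theta+rp_\theta$, where $r=(1-p_\theta(S))^B$. Convexity of the truncated and non-truncated log-partition functions gives
$$u^\top(\mathbb E_{p_\theta^S}T-\mu)\ge D(u),\qquad u^\top(\mathbb E_{p_\theta}T-\mu)\ge D(u)+\log\frac{p_{\theta^*}(S)}{p_\theta(S)}.$$
The logarithm is at least $-\log(1/\alpha)$. It can be negative only if $p_\theta(S)>\alpha$, and then $r\le e^{-\alpha B}$.

Let $B$ be the least positive integer with $e^{-\alpha B}\log(1/\alpha)\le b\epsilon_0$. By (7),
$$\mathbb E[v_i^\top u\mid\theta_i]\ge D(u)-\tfrac b2|u|-b\epsilon_0\ge\tfrac b2|u|-2b\epsilon_0.\tag{8}$$

**Bounded second moment.** The law of $z_i$ is at most $(B+1)p_\theta$. By A1,
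$$|\mathbb E_{p_\theta}T-\mathbb E_{p_{\theta^*}}T|\le L\Delta,\qquad|\mathbb E_{p_{\theta^*}}T-\mu|\le\sqrt{kL/\alpha}.$$
Hence $\mathbb E[|v_i|^2\mid\theta_i]\le\rho^2$, where
$$\rho=\sqrt{(B+1)kL}+L\Delta+\sqrt{kL/\alpha}+b.$$

**Convergence.** We may assume $\Delta>0$. Take $N=\lceil(\Delta\rho/(b\epsilon_0))^2\rceil$ and $\zeta=\Delta/(\rho\sqrt N)$. Projection onto $\Theta$ does not increase the distance to $\theta^*$, so
$$|\theta_{i+1}-\theta^*|^2\le|\theta_i-\theta^*|^2-2\zeta v_i^\top(\theta_i-\theta^*)+\zeta^2|v_i|^2.$$
Summing and taking expectations gives
$$\frac1N\sum_{i\le N}\mathbb E\big[v_i^\top(\theta_i-\theta^*)\big]\le\frac{\Delta\rho}{\sqrt N}\le b\epsilon_0.$$
Together with (8), this yields $\mathbb E|\hat\theta-\theta^*|\le6\epsilon_0=\epsilon/200$.

By Markov's inequality, the error exceeds $\epsilon$ with conditional probability at most $0.005$. The total failure probability is therefore at most $0.01$. The algorithm makes $O(NB)$ oracle calls, which is polynomial in the stated parameters. ∎
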